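# Multi-task Black-box Optimization under Unknown Shifts via Collaborative Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Related optimization tasks are often displaced copies of one another. We study $n$ tasks that are unknown shifts of one unknown function on a finite group of order $N$, with one query per task per round and unit Gaussian noise. Let $Q$ be the number of queries that one task needs to find an $\epsilon$-optimal point when the function is known. For fixed $\epsilon$ and every function, we give a polynomial-time algorithm that finds $2\epsilon$-optimal points for all tasks in $\tilde O(1+N/n+Q+Q\sqrt{N/n})$ rounds. A minimax lower bound matches this up to logarithmic factors until it reaches $N$, the cost of exhaustive search. With $n\ge N$ tasks, the algorithm is nearly as fast on each function as the best procedure that knows that function. For stationary Gaussian process priors on finite abelian groups, a second algorithm, with no running-time guarantee, has Bayesian simple regret $\tilde O(\sqrt{1/T+\gamma_{nT}/(nT)})$, where $\gamma$ is the information gain of a single task.

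**Keywords:** Multi-task Optimization, Bayesian Optimization, Multi-reference Alignment

## 1. Introduction

Families of black-box problems often differ by a displacement of their inputs, as when one experiment is tuned on many differently calibrated instruments. Dai, Song and Yue (2020) propose optimizing related tasks together, with one query to each task per round, and shifted copies of a function are among their test cases. Their analysis, however, concerns a product kernel $k_X\otimes k_T$, which describes shifts only when they are small. Suppose a centered stationary process is given independent uniform shifts. The covariance between two tasks is then constant over all pairs of inputs, so it says nothing about where their optima lie.

We ask how much such tasks can gain from being optimized together. If the shifts were known, the tasks could divide the $N$ inputs among themselves and finish in about $N/n$ rounds. If the function were known, each task would only have to locate itself, using some number $Q$ of queries. When neither is known, pooling data requires alignment, and alignment requires landmarks that may be discoverable only from pooled data.

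We show that for fixed accuracy, on every finite group, the minimax number of rounds is

$$\min\Big\{N,\ \frac Nn+Q+Q\sqrt{\frac Nn}\Big\}$$

up to logarithmic factors. The last term is the price of facing both unknowns at once. Our algorithm, MT-Align, assumes nothing about the function and is not told $Q$. Its logarithmic factors are large, so it establishes what is possible and is not a practical method. For stationary Gaussian process priors on abelian groups, we also prove a bound with small logarithmic factors in which information gain replaces $N$.

## 2. Related Works

### 2.1 Bayesian Optimization with Gaussian Processes

Regret bounds for Gaussian process (GP) optimization usually involve $\gamma_t$, the largest mutual information between the function and $t$ noisy evaluations (Srinivas et al., 2012). They give simple regret $\tilde O(\sqrt{\gamma_T/T})$ for one task. Takeno and Iwazaki (2026) give a recent analysis of parallel queries to a single function.

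### 2.2 Multi-task Bayesian Optimization

Existing guarantees relate tasks through a kernel (Krause and Ong, 2011; Dai et al., 2020; Chowdhury and Gopalan, 2020) or a low-dimensional subspace (Hu et al., 2021; Yang et al., 2022). Distinct shifts of a function are typically linearly independent, so the subspace bounds give no gain here. Snoek et al. (2014) learn task-specific input transformations without a regret analysis. We know of no earlier speedup guarantee for optimizing arbitrary unknown shifts.

We adopt the protocol of Dai et al. but do not use their regret bound. Its proof, in their Lemma 5, treats the observations of a round as conditionally independent, which fails for correlated tasks.

### 2.3 Alignment

Multi-reference alignment estimates a signal from noisy shifted copies that are observed passively and in full (Bandeira et al., 2017; Abbe et al., 2017). Shotgun assembly joins short reads of a random sequence by their overlaps (Motahari et al., 2013). Our queries are adaptive, and the function may be periodic, sparse or smooth. With a known function, our problem is a latent bandit (Maillard and Mannor, 2014).

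We borrow several devices. Linking tasks through overlaps comes from shotgun assembly. Our pruning loop adapts sample-and-prune (Kumar et al., 2013), and our random thresholds follow replicable learning (Impagliazzo et al., 2022). Our candidate list uses the covering argument of Chang (2002). The GP analysis uses arguments of Salem and Zygmund (1954) and Russo and Van Roy (2016).

## 3. The Multi-task Alignment Algorithm

Let $G$ be a known finite group of order $N\ge2$. Let $f:G\to\mathbb R$ be unknown, with maximum $f^*$. Task $i$ is

$$f^i(x)=f(s_ix),\qquad i=1,\dots,n,$$

where the shifts $s_i\in G$ are unknown and arbitrary. In each round we query every task once and observe its value plus independent $\mathcal N(0,1)$ noise. Other noise levels follow by rescaling. A point is *$\epsilon$-optimal* for a task if its value is at least $f^*-\epsilon$.

Consider a procedure that knows $f$ and faces one task with a uniformly random shift. Let $Q_\epsilon(f)$ be the least number of queries with which such a procedure can return an $\epsilon$-optimal point with probability at least $1/2$.

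**Parameters.** Fix $\epsilon\in(0,1]$ and $\delta\in(0,1)$. MT-Align runs the routine below for the successive guesses $Q=2^r\lceil\epsilon^{-2}\rceil$, $r=0,1,\dots$. For a large absolute constant $C_0$, set

$$L=\lceil C_0\log(2nNQ/\delta)\rceil,\qquad M=N\min\{1,4Q/K\}.$$

The integer $K\ge L^2\lceil N/n\rceil$ is chosen in the proof of Theorem 1. Let $m=2^{d-1}$ be the least power of two that is at least $n+L^6M$.

To *estimate* a value to accuracy $\zeta$ is to average $\lceil L/\zeta^2\rceil$ queries of it. To *try* a point is to estimate its value to accuracy $\epsilon/4$. Each task recommends the tried point with the highest estimate. If $K\ge N$, the routine simply tries all points. Otherwise $n,N>L^2$, and it proceeds as follows.

**Sites and labels.** A *site* is an input $u$ of a task $i$. We denote it by its unknown *position* $p=s_iu$. From this site we can query $f(px)$ for any chosen $x$. For two sites $p,y$ of the same task, we know $p^{-1}y$. A *fresh* site has uniformly random $u$, and hence a uniform position. Fresh sites are spread evenly over the tasks unless their task is specified.

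A *labeler* makes queries from a site and returns a label. We treat sites with equal labels as if they had equal positions. If $y$ is in the task of $p$, *carrying* $y$ from $p$ to $p''$ produces the site $p''p^{-1}y$ in the task of $p''$.

The routine makes $L$ independent *passes*. A pass starts with the constant labeler and has $L^8$ stages. Each stage runs **Shortcut** and **Assemble**, which attempt to solve the tasks, and then **Refine**, which improves the labeler. We first describe two subroutines.

**Match.** Given $m$ labeled fresh sites, label $4m$ more fresh sites. Give the original sites distinct partners among the new ones, making as many equal-label pairs as possible. The assignment looks only at labels.

**Table$(j)$**, for $d<j\le3d$.

1. Take $m$ fixed sites, spread evenly over the tasks, as *anchors* $0,\dots,m-1$.
2. Repeat the following $j-2$ times. For each $k$, label a fresh site $p_k$ in the task of anchor $\lfloor k/2\rfloor$. Run Match. Obtain the new anchor $k$ by carrying the old anchor $\lfloor k/2\rfloor$ from $p_k$ to its partner.
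3. Label a fresh site $p_k$ in the task of each final anchor $y_k$. Return the table $a(\ell)=p_k^{-1}y_k$, where $k$ is the first index with label $\ell$. For unseen labels, $a(\ell)$ is the identity.

For a site $p$ with label $\ell$, the site $pa(\ell)$ serves as an approximate common origin.

**Shortcut.** Let $a=\mathrm{Table}(2d)$, and draw $L\lceil N/K\rceil$ uniform elements $x\in G$. For each $x$, estimate $f(pa(\ell)x)$ to accuracy $\epsilon/4$ at $L$ labeled fresh sites. Its score is the $\lceil L/48\rceil$-th largest estimate. Every task then labels a fresh site $p$ and tries $pa(\ell)x$ for the highest-scoring $x$.

**Assemble.** Number the tasks in random order.

1. Draw uniform $z_1,\dots,z_{L^{10}}\in G$. The *fingerprint* of a site $p$ lists the labels of the sites $pz_r$. Two sites are *linked* if their fingerprints differ in at most $4L$ places.
2. Give a uniformly random task a fresh anchor, and repeat the following $L$ times. Every task fingerprints $k=L\lceil\sqrt{N/n}\rceil$ fresh sites. An unanchored task with links to anchored tasks picks one such link at random, and receives the anchor carried across it. At the end, any task still unanchored takes a fresh anchor. Call the resulting anchors $A_i$.
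3. Repeat step 2 independently to obtain anchors $A_i'$. Compute $g_i=A_i^{-1}A_i'$ and $c_i=g_ig_1^{-1}$, and let
$$E_r=\{c_1^{e_1}\cdots c_r^{e_r}:e\in\{0,1\}^r\},\qquad \mathcal C=E_L^{-1}E_L\,g_1.$$
4. Every task tries $L\lceil N/n\rceil$ fresh sites. Let $y$, in task $j$, have the highest of these estimates, breaking ties at random. If $|\mathcal C|\le4KL^6$, every task $i$ tries $A_i\,c\,(A_j')^{-1}y$ for all $c\in\mathcal C$.

**Refine.** Let $\eta_0$ be the largest power of two with $Q\eta_0^2\le L^{-3}$.

1. Draw $j\in\{d+1,\dots,3d\}$ and $\eta\in\{1,\frac12,\dots,\eta_0\}$ uniformly. Set $a=\mathrm{Table}(j)$, $q=\lceil4Q\eta^2\rceil$ and $q_0=\min\{q,N\}$. Put each $x\in G$ in a pool $Z$ independently with probability $\min\{1,q/K\}$. Empty the pool if $|Z|>LM$. Set $X=\emptyset$.
2. To *probe* a pair $p',p''$ with common label $\ell$ at $x$, estimate $f(p'a(\ell)x)$ and $f(p''a(\ell)x)$ to accuracy $\eta/8$. The probe raises an *alarm* if the estimates differ by at least $3\eta/4$. Repeat the following $L$ times, or until $Z$ is empty.
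   - Draw $b=3L^5q_0$ elements of $Z$ uniformly with replacement, and add them to $X$.
   - Obtain $m$ new pairs from Match. A pair is *quiet* if its labels agree and probing it at these $b$ elements raises no alarm.
   - Assign each $x\in Z$ to $L^6q_0$ distinct pairs, cyclically. Keep $x$ in $Z$ only if at least $L$ of them are quiet and raise an alarm when probed at $x$.
3. Put $\zeta=\eta L^{-19}$ and label $m$ fresh sites. For the first site $p$ with label $\ell$, record estimates $v_\ell(x)$ of $f(pa(\ell)x)$, $x\in X$, to accuracy $\zeta$. For unseen labels, put $v_\ell=0$.
4. Order $X$ uniformly at random. Draw $\theta$ uniformly from $[\eta/8,\eta/4]$, and take a uniformly shifted grid on $\mathbb R$ of mesh $\eta/16$.

On a site $p$, the new labeler first runs the old one to get $\ell$. It then estimates $f(pa(\ell)x)$ to accuracy $\zeta$ for all $x\in X$. It appends to $\ell$ the first $x$ whose estimate differs from $v_\ell(x)$ by more than $\theta$, together with the grid cell of that estimate. If there is no such $x$, it appends a blank.

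## 4. Theoretical Analysis

Proofs are given in Appendix A. We begin with the guarantee for MT-Align.

**Theorem 1** *There is an absolute constant $C$ such that the following holds for every finite group $G$, every $f:G\to\mathbb R$, all shifts, and all $\epsilon\in(0,1]$, $\delta\in(0,1)$. Put $Q=\max\{Q_\epsilon(f),\epsilon^{-2}\}$ and $S=N/(n\epsilon^2)$. With probability at least $1-\delta$, all $n$ recommendations of MT-Align are $2\epsilon$-optimal from round*

$$C\log^C(2nNQ/\delta)\,\Big(S+Q+Q\min\{\sqrt S,\ N/n\}\Big)$$

*onward. Up to that round it uses a number of arithmetic and group operations polynomial in $n$, $N$, $Q$ and $\log(1/\delta)$.*

For $n\ge N$ the bound is $\tilde O(Q_\epsilon(f)+\epsilon^{-2})$. Conversely, any algorithm that achieves accuracy $2\epsilon$ with probability $1/2$ for all shifts needs $Q_{2\epsilon}(f)$ rounds on $f$, because a procedure that knows $f$ can simulate the other tasks. For fixed $\epsilon$, the dependence on $n$ is also optimal.

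**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Let $G$ be any group of order $N\ge C$, and let $Q\ge C\log N$ and $0<\epsilon\le1/4$. Suppose that after $T$ rounds an algorithm returns a $2\epsilon$-optimal point for task 1 with probability at least $1/2$, for all shifts and all $f:G\to[0,1]$ with $Q_\epsilon(f)\le Q$. Then*

$$T\ge c\min\Big\{N,\ \frac Nn+\frac Q{\log N}\Big(1+\sqrt{\frac Nn}\Big)\Big\}.$$

Under a GP prior, the size of the domain need only enter logarithmically.

**Theorem 3** *Let $G$ be finite and abelian, and let $f$ be a centered stationary GP with a known kernel and variance at most one. For every $T\ge1$ there is an algorithm, not necessarily efficient, whose recommendations $\hat x^i$ after $2T$ rounds satisfy, for all shifts,*

$$\mathbb E\,\frac1n\sum_{i=1}^n\big(f^*-f^i(\hat x^i)\big)\le C\log^{3/2}(2nNT)\sqrt{\frac1T+\frac{\gamma_{nT}}{nT}},$$

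*where $C$ is an absolute constant.*

The second term under the root is the usual bound for spending all $nT$ queries on one function.

The main obstacle in Theorem 1 is that anchors reach most tasks through long chains of inexact matches. A landmark useful to a procedure that knows $f$ might be missed after such a chain. The next lemma shows that something useful always survives.

Given a labeler, draw the label $\ell$ of a fresh site. Independent draws from the law of the position given $\ell$ are called *replicas*. Let $(p_j,p_j',p_j'')$, $j\ge1$, be independent triples of replicas, and define

$$h_j=p_j''p_j^{-1},\qquad W_j=h_j\cdots h_1,\qquad W_j'=p_j'p_j^{-1}W_{j-1}.$$

Thus $W_jy$ is the result of carrying $y$ across $j$ matches, and $W_j'y$ differs only in the last recipient.

**Lemma 4** *For any labeler and any integers $d\ge1$ and $Q\ge Q_\epsilon(f)$, at least one of the following holds.*

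*(a) Some $y\in G$ satisfies $\mathbb P(f(W_{2d}y)\ge f^*-\epsilon)\ge1/5$.*

*(b) Some $j\in\{d+1,\dots,3d\}$ and $y^1,\dots,y^Q\in G$ satisfy*

$$\mathbb P\Big(\sum_{t=1}^Q\big(f(W_jy^t)-f(W_j'y^t)\big)^2>(1600d)^{-2}\Big)\ge\frac1{800d}.$$

As long as most labels are common, case (a) lets Shortcut succeed, and case (b) lets Refine separate sites that the labeler confuses. Once labels become rare, Assemble succeeds.

## 5. Examples

**Interacting unknowns.** Fix $\epsilon$ and let $n$ and $Q$ both be of order $\sqrt N$. Knowing either the shifts or the function allows a solution in $\tilde O(\sqrt N)$ rounds. Knowing neither requires $\tilde\Theta(N^{3/4})$ rounds in the worst case.

**Sparse landmarks.** On a cycle of even length, let $f$ equal $0$ on one half and $1/2$ on the other, except for one hidden peak of height $1$ in the latter half. Adjacent shifts differ in at most four places, so random queries align them poorly. Binary search for an edge gives $Q_\epsilon(f)=O(\log^2N)$. For fixed $\epsilon$, Theorem 1 therefore gives $\tilde O(1+N/n)$ rounds.

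**Other transformations.** If $G$ acts transitively on the input space, Theorem 1 applies to $g\mapsto f(gx_0)$ for any fixed input $x_0$. This includes simultaneous shifts and scalings modulo a prime.

## 6. Conclusion and Future Work

For fixed accuracy, we have determined up to logarithmic factors how many rounds are needed to optimize unknown shifts of a function on a finite group. The sharp dependence on $\epsilon$ for all $n$ remains open, as do the optimal cumulative regret and a practical algorithm with the guarantee of Theorem 1.

## Appendix A. Proofs

An event is *negligible* if its probability is at most $(nNQL)^{O(1)}e^{-\Omega(L)}$. For large $C_0$ this is below $\delta L^{-20}/Q$, and both $d$ and $\log_2(nNQ)$ are at most $10^{-4}L$.

We analyze the process in which every estimation error is clipped to its stated accuracy. It agrees with the real process outside a negligible event. Its errors remain independent, and the law of a label depends only on the position of its site.

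Let $P(\ell)$ be the probability that a fresh site gets label $\ell$. Call $\ell$ *heavy* if $P(\ell)\ge K/N$, and *light* otherwise. A labeler is *coarse* if its light labels have total probability at most $L^{-6}$.

**Proof of Lemma 4.** Let $\pi$ be the procedure defining $Q_\epsilon(f)$, padded to $Q$ queries. Take $u_0$ uniform and independent of the triples, and put $u_j=W_ju_0$ and $u_{j-1/2}=W_j'u_0$. Then

$$(u_{j-1},u_{j-1/2},u_j)=(p_jz,\,p_j'z,\,p_j''z),\qquad z=p_j^{-1}u_{j-1}.$$

Here $z$ is uniform and independent of the $j$-th triple, so the left side is exchangeable. Hence the path $u_0,u_{1/2},u_1,\dots$ is stationary and reversible, and it is Markov at integer times. We call its two edges between $u_{j-1}$ and $u_j$ the first and second edges of *step* $j$.

Fix a path of at most $4d$ steps, and run $\pi$ on $f(v\,\cdot)$ for one of its vertices $v$, the *driver*. Let $x_1,\dots,x_Q$ be the queries and $\hat x$ the output. An edge $(u,u')$ *breaks* at the first $t$ with

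$$\sum_{r\le t}\big(f(ux_r)-f(u'x_r)\big)^2>(1600d)^{-2}.$$

Let $\tau$ be the earliest break time on the path, possibly infinite. Stop the transcript after $x_\tau$ is chosen and before it is answered.

The path has at most $8d$ edges. So for any two vertices, the vectors of mean answers to the queries before $\tau$ are within Euclidean distance $1/200$. Conditionally on the path, the chain rule for relative entropy and Pinsker's inequality give:

$(*)$ *Changing the driver changes the probability of any event determined by the path and the stopped transcript by at most $1/400$.*

Consider $2d$ steps, and let $\beta=\mathbb P(\tau<\infty)$ with driver $u_0$. By reversal, the probability is the same with driver $u_{2d}$.

Suppose $\beta\le1/4$. With driver $u_{2d}$, the event that $\tau=\infty$ and $f(u_{2d}\hat x)\ge f^*-\epsilon$ has probability at least $1/4$. By $(*)$ it has probability at least $1/5$ with driver $u_0$. With that driver, $y=u_0\hat x$ is independent of the triples, and $u_{2d}\hat x=W_{2d}y$. Fixing $y$ gives (a).

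Suppose $\beta>1/4$. Let $A$ be the event that $\tau$ is finite and attained in the first $d$ steps, and define $A'$ likewise for the last $d$ steps. With driver $u_0$ we have $\mathbb P(A)+\mathbb P(A')\ge\beta$. Reversal and $(*)$ give $\mathbb P(A)\ge\mathbb P(A')-1/400$. Thus $\mathbb P(A)\ge1/10$.

Now take $4d$ steps with the center $u_{2d}$ as driver. Given the center and the full transcript, the two halves read outward are independent and identically distributed. By Jensen's inequality, $A$ holds for both with probability at least $1/100$. In that case the earliest break on the whole path occurs in a step $j\in\{d+1,\dots,3d\}$.

Reversal preserves this range and exchanges first and second edges. So with probability at least $1/200$, the earliest break occurs on a second edge $(u_{j-1/2},u_j)$ in this range. By $(*)$, the probability is at least $1/400$ with driver $u_0$. With that driver, the points $y^t=u_0x_t$ are independent of the triples. Choosing one of the $2d$ values of $j$ and fixing these points gives (b). ■

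Next we show that the algorithm realizes these chains.

**Lemma 5** *Let the labeler be coarse.*

*(i) The pairs from Match can be coupled with $m$ independent replica pairs, so that every equal-label pair agrees with its counterpart. Outside a negligible event, every original site with a heavy label is in an equal-label pair.*

*(ii) Let $a=\mathrm{Table}(j)$, and let $y_0$ be the position of its initial anchor $0$. Let $p',p''$ be replicas with label $\ell$, drawn independently of $a$. Then the law of $(p'a(\ell),p''a(\ell))$ is within total variation $L^{-5}$ of that of $(W_j'h_1^{-1}y_0,\,W_jh_1^{-1}y_0)$. The latter pair is independent of the first triple.*

*(iii) For all $y,g\in G$, the probability that the first triple has a heavy label and $h_1y=g$ is at most $1/K$.*

**Proof** Given all labels, the positions are independent with their conditional laws. Replacing each mismatched partner by a new replica gives the coupling in (i). A heavy label has $mP(\ell)\ge L^2$. By Chernoff bounds, outside a negligible event it occurs at most $2mP(\ell)$ times among the original sites and at least that often among the new ones.

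For (ii), every final anchor descends from anchor $0$, because $j-2\ge\log_2m$. The positions drawn in different repetitions are independent. By (i), the displacements along the ancestry of a fixed anchor can be coupled with $h_2,\dots,h_{j-1}$, each with failure probability at most $L^{-6}$ plus a negligible term. The label $\ell$ is absent from the table with at most this probability too. If it is present, its index is independent of the displacements, and its site is a third replica. The total failure probability is below $L^{-5}$.

For (iii), Bayes' rule bounds every atom of the position given a heavy label by $1/(NP(\ell))\le1/K$. ■

**Lemma 6** *If the labeler is coarse and satisfies Lemma 4(a), then with probability at least $1/1200$, any given task tries a $3\epsilon/2$-optimal point during Shortcut.*

**Proof** Given the table, let $r(x)$ be the probability that $f(pa(\ell)x)\ge f^*-\epsilon$ for a labeled fresh site. Let $\mu(x)$ be the probability that the first triple has a heavy label and $y_0^{-1}h_1y=x$. Lemma 5 gives $\mu(x)\le1/K$ and

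$$\mathbb E\sum_x\mu(x)r(x)\ge\tfrac15-L^{-6}-L^{-5}\ge\tfrac16.$$

With probability at least $1/12$, the sum is at least $1/12$. Then at least $K/24$ elements have $r(x)\ge1/24$. Outside a negligible event, Shortcut draws one of them, and it scores at least $f^*-5\epsilon/4$.

By a Chernoff bound, outside a negligible event such a score is reached only by elements that yield a $3\epsilon/2$-optimal point with probability at least $1/96$. Multiplying the two probabilities proves the claim. ■

We measure the progress of Refine by a truncated entropy,

$$\Psi=\sum_\ell P(\ell)\min\{\log(1/P(\ell)),\ \log(eN/K)\}\in[0,L].$$

Appending to labels never decreases $\Psi$.

**Lemma 7** *If the labeler is coarse and satisfies Lemma 4(b), then Refine increases $\Psi$ by at least $L^{-6}$ in expectation.*

**Proof** Suppose Refine draws the value $j$ from Lemma 4(b). For replicas $p',p''$ with label $\ell$, drawn independently of the algorithm, write

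$$\Delta(x)=|f(p'a(\ell)x)-f(p''a(\ell)x)|.$$

*The pool contains a small separating set.* Let $t$ be uniform on $\{1,\dots,Q\}$. Let $\mu(x)\le1/K$ be the probability that the first triple has a heavy label and $y_0^{-1}h_1y^t=x$. Start from Lemma 4(b), apply Jensen's inequality over the first triple, and use Lemma 5(ii). This gives

$$\mathbb E\min\Big\{1,\ Q\sum_x\mu(x)\min\{1,\Delta(x)^2\}\Big\}\ge\frac{(1600d)^{-2}}{800d}-L^{-6}-L^{-5}\ge2L^{-3}.$$

We have $\min\{1,\Delta^2\}\le\eta_0^2+\sum_\eta4\eta^2\mathbf 1\{\Delta\ge\eta\}$, where the sum has at most $L$ terms. Since $\min\{1,\cdot\}$ is subadditive, some $\eta$ satisfies

$$\mathbb E\min\{1,\ q\,\mu(\Delta\ge\eta)\}\ge L^{-4}.$$

Suppose Refine draws this $\eta$. Thin the initial pool to a set $X^*$ that contains each $x$ independently with probability $\min\{1,q\mu(x)\}$. Then $\mathbb E|X^*|\le q_0$, and

$$\mathbb P(\Delta\ge\eta\text{ somewhere on }X^*)\ge L^{-4}/2.\tag{1}$$

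The event that the initial pool is too large is negligible.

*Pruning preserves separation.* We use the coupling of Lemma 5(i). Since $q_0\le M$, there are enough pairs for the assignment in step 2. Suppose a pair raises an alarm at a uniform element of $Z$ with probability $\alpha$. It is then quiet and also raises that alarm with probability at most $\alpha(1-\alpha)^b\le1/b$. By Markov's inequality, each iteration keeps an expected fraction at most $L^6q_0/(Lb)=1/3$ of $Z$. So the pool ends empty outside a negligible event.

A gap of at least $\eta$ always raises an alarm, and a gap below $\eta/2$ never does. Consider the event that a pair has a heavy label, has $\Delta(x)\ge\eta$, and has $\Delta<\eta/2$ on the elements just drawn. If its probability is at least $2L^{-5}/q_0$, then at least $2L$ of the pairs assigned to $x$ satisfy it in expectation, and the removal of $x$ is negligible. Hence, outside a negligible event, the final set $X$ satisfies

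$$\mathbb P\big(\ell\text{ heavy},\ \Delta(x)\ge\eta,\ \Delta<\eta/2\text{ on }X\ \big|\ a,X\big)\le2L^{-5}/q_0$$

for every $x$ in the initial pool. Summing over $X^*$ and using (1), we get

$$\mathbb P(\ell\text{ heavy},\ \Delta\ge\eta/2\text{ somewhere on }X)\ge L^{-4}/3.\tag{2}$$

*Separation splits labels.* Outside a negligible event, every heavy label is seen in step 3. Given $\ell$, $a$ and $X$, the vector $v_\ell$ and the estimate vectors of $p'$ and $p''$ are then exchangeable. On the event in (2), the three vectors have range greater than $\theta$ at some coordinate.

Let $v_1\le v_2\le v_3$ be their values at the first such coordinate. One of the two gaps exceeds $\theta/2$, and hence the mesh. Say it is $v_3-v_2$. If the vector with value $v_1$ plays the role of $v_\ell$, then the other two get different labels: they have either different first deviations or different grid cells. The other case is symmetric. By exchangeability and (2),

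$$\mathbb P(\ell\text{ heavy and }p',p''\text{ get different new labels})\ge L^{-4}/10.\tag{3}$$

If a heavy label splits into fractions $r_1,r_2,\dots$, its contribution to $\Psi$ grows by at least

$$P(\ell)\sum_kr_k\min\{1,\log(1/r_k)\}\ge P(\ell)\sum_kr_k(1-r_k).$$

So the expected increase is at least the left side of (3). The required $j$ and $\eta$ are drawn with probability at least $1/(2dL)\ge10L^{-2}$, which proves the lemma. ■

Labels could also become rare through noise alone, so we must show that they are nearly deterministic. The *ideal label* of a position is the one obtained with exact estimates. A position is *stable* if it gets this label for all errors within the stated accuracies.

**Lemma 8** *With probability at least $1-48/L$, every labeler of a pass has at most a fraction $L^{-9}$ of unstable positions.*

**Proof** Fix a position $p$ that is stable before a call to Refine, with label $\ell$. Consider the running maxima of $|f(pa(\ell)x)-v_\ell(x)|$ along the random order of $X$. They take at most $1+\log N\le L$ distinct values in expectation.

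The first deviation is unaffected by errors unless $\theta$ is within $\zeta$ of one of these values. This has probability at most $16L\zeta/\eta$. The value at the first deviation is within $\zeta$ of a grid point with probability at most $32\zeta/\eta$. Thus $p$ becomes unstable with probability at most $48L^{-18}$. Sum over the $L^8$ stages and apply Markov's inequality. ■

**Lemma 9** *Suppose the labeler is not coarse and has at most a fraction $L^{-9}$ of unstable positions. Then with probability at least $1/2$, any given task tries an $\epsilon/2$-optimal point during Assemble.*

**Proof** Let $\rho(h)$ be the fraction of $u\in G$ for which $u$ and $hu$ have different ideal labels. Then $\rho(h^{-1})=\rho(h)$ and $\rho(hh')\le\rho(h)+\rho(h')$.

*Few elements have small $\rho$.* Suppose $\rho(h)\le L^{-6}/2$. For a fraction at least $L^{-6}/2-2L^{-9}\ge L^{-6}/4$ of all $u$, the positions $u$ and $hu$ are stable and share a light label. A light label has fewer than $K$ stable positions. Counting pairs $(u,h)$ gives

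$$|\{h:\rho(h)\le L^{-6}/2\}|\le4KL^6.\tag{4}$$

*Links are accurate.* By Chernoff bounds, two facts hold outside a negligible event. First, for every $p$, at most $2L$ of the positions $pz_r$ are unstable. Second, whenever $\rho(p'p^{-1})>20L^{-9}$, the ideal fingerprints of $p$ and $p'$ differ in more than $8L$ places. Fix such $z_r$. Sites with equal positions are then always linked, and linked sites satisfy $\rho(p'p^{-1})\le20L^{-9}$.

*All tasks are reached.* Suppose $r$ tasks are anchored. While fewer than $N/2$ positions have been drawn, each draw is new with probability at least $1/2$. So outside a negligible event, their $rk$ sites occupy at least $\min\{rk,N\}/8$ positions. Each other task independently hits this set with probability at least

$$1-\exp\big(-\tfrac18\min\{L^2r/n,\ L\}\big).$$

Outside a negligible event, $r$ therefore grows by a factor of at least $5/4$ while $r\le n/2$, and one further repetition reaches all tasks. Consequently $\rho(A_iA_j^{-1})\le40L^{-8}$ for all $i,j$, and likewise for the anchors $A_i'$.

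*The list is short.* We have

$$A_1c_iA_1^{-1}=(A_1A_i^{-1})\big(A_i'(A_1')^{-1}\big).$$

So $\rho\le160L^{-7}$ on $A_1E_L^{-1}E_LA_1^{-1}$, and (4) gives $|\mathcal C|\le4KL^6$.

*The list contains the right element.* If $c_{r+1}\notin E_r^{-1}E_r$, then $|E_{r+1}|=2|E_r|$. This can happen at most $\log_2N$ times. Hence some $r\le L$ satisfies

$$\mathbb P(g_{r+1}\notin E_r^{-1}E_rg_1)\le(\log_2N)/L.$$

The vectors $(A_i)$ and $(A_i')$ are independent and each is exchangeable. Since $E_r\subseteq E_L$, all $i,j>L$ satisfy

$$\mathbb P(A_i^{-1}A_j'\notin\mathcal C)\le(\log_2N)/L\le10^{-4}.$$

Outside a negligible event, step 4 samples a maximizer, so $f(y)\ge f^*-\epsilon/2$. The winning task $j$ is uniform and independent of the anchors. Both it and the given task $i$ have index above $L$ with probability at least $1-2/L$. Finally, the element $c=A_i^{-1}A_j'$ makes task $i$ try the position $y$. ■

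**Proof of Theorem 1.** Consider the first guess $Q\ge Q_\epsilon(f)$. The case $K\ge N$ is immediate, so assume $K<N$.

By Lemmas 4 and 7, the expected number of stages whose labeler is coarse and fails (a) is at most $L^7$. So with probability at least $1-1/L$, a pass reaches a labeler that is not coarse or satisfies (a). Apply Lemmas 6, 8 and 9 at the first such stage. They show that a given task tries a $3\epsilon/2$-optimal point during the pass with probability at least $1/2000$.

After $L$ passes, every task has done so outside a negligible event. All its later recommendations are then $2\epsilon$-optimal. The clipping probabilities, summed over all guesses, are at most $\delta/2$.

We now count rounds. Since $q/\eta^2=O(QL^3)$, every labeler uses $L^{O(1)}Q$ queries. In each pruning iteration, a pair is probed at most $b+Lq_0$ times. Thus Match, Table, Shortcut and Refine place $L^{O(1)}m/n$ sites in each task and spend $L^{O(1)}Q$ queries on each. Assemble uses $L^{O(1)}(Q\lceil\sqrt{N/n}\rceil+K/\epsilon^2)$ queries per task. The tasks work in parallel between $L^{O(1)}$ synchronizations. So the routine takes

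$$L^{O(1)}\big(Q+Q\sqrt{N/n}+QM/n+K/\epsilon^2\big)$$

rounds, whether or not the guess is large enough. This also covers $K\ge N$.

With $K=L^2\lceil N/n\rceil$, the count is $L^{O(1)}(S+Q+QN/n)$. With $K=L^2\lceil N/n+\epsilon Q\sqrt{N/n}\rceil$, it is $L^{O(1)}(S+Q+Q\sqrt S)$. We use the better choice and sum over the guesses so far. Tables have at most $m$ entries, and the sets $E_r$ are computed successively as subsets of $G$. The computation is therefore polynomial. ■

**Proof of Theorem 2.** Put $\eta^2=40\log N/Q$, so that $\eta\le1/8$. Draw independent uniform signs $\xi_y$, a uniform peak $y^*$, and independent uniform shifts. Set $f(y^*)=1$ and $f(y)=1/4+\eta\xi_y$ elsewhere. Only the peak is $2\epsilon$-optimal.

For each $h$ other than the identity, there are at least $N/3$ disjoint pairs $\{y,hy\}$. So with probability $1-Ne^{-\Omega(N)}$, any two shifts of $f$ differ by $2\eta$ on at least $N/9$ inputs. One uniform query then has Hellinger affinity at most $1-(1-e^{-\eta^2/2})/9\le e^{-\eta^2/20}$ between any two shifts. Maximum likelihood from $Q$ such queries errs with probability at most $Ne^{-Q\eta^2/20}=1/N$, so $Q_\epsilon(f)\le Q$. The algorithm therefore succeeds on our random instance with probability at least $2/5$.

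*The term $N/n$.* Compare with a run in which the peak is replaced by $1/4+\eta\xi_{y^*}$. That run is independent of $y^*$ and agrees with the real run until the peak is queried. Hence $(nT+1)/N\ge2/5$.

For the other terms we may assume $T+1\le N/10$. Reveal $y^*$ and $s_2,\dots,s_n$, and let $\mathsf P$ be the experiment with the peak replaced in task 1 only. Under $\mathsf P$, task 1 queries or recommends $s_1^{-1}y^*$ with probability at least $2/5$. In any experiment $\mathsf P_0$ whose transcript is independent of $s_1$, this probability is at most $1/10$. By Pinsker's inequality, the joint laws of $s_1$ and the transcript satisfy

$$\mathrm{KL}(\mathsf P_0\|\mathsf P)\ge0.18.\tag{5}$$

*The term $Q/\log N$.* Let task 1 be the constant $1/4$ under $\mathsf P_0$. Conditioning on $\xi$ bounds the divergence by $T\eta^2/2$, so $T\ge0.36\,\eta^{-2}$.

*The interaction term.* Now let task 1 be $1/4+\eta\xi'_x$ under $\mathsf P_0$, with new independent signs. Reveal the observations one at a time, and let $\alpha_y$ and $\alpha'_x$ be the posterior means of $\xi_y$ and $\xi'_x$ under $\mathsf P_0$. Each observation carries at most $\eta^2/2$ nats, and a sign with mean $\alpha$ has divergence at least $\alpha^2/2$ from uniform. So at all times

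$$\mathbb E\sum_y\alpha_y^2\le nT\eta^2,\qquad\mathbb E\sum_x(\alpha'_x)^2\le T\eta^2.$$

Under $\mathsf P$, given $s_1$ and the same history, the sign at $y=s_1x$ has mean $(\alpha_y+\alpha'_x)/(1+\alpha_y\alpha'_x)$. This is within $2|\alpha'_x|$ of $\alpha_y$, and within $2|\alpha_y|$ of $\alpha'_x$.

Consider two mixtures of $\mathcal N(\pm\eta,1)$ whose mean signs differ by $u$. Their $\chi^2$ divergence, and hence their relative entropy, is at most $u^2(e^{4\eta^2}-1)/2\le3\eta^2u^2$. So a query to task 1 contributes at most $12\eta^2\alpha_y^2$ to the divergence in (5), and any other query contributes at most $12\eta^2(\alpha'_x)^2$.

Under $\mathsf P_0$, the shift $s_1$ is uniform and independent of the history. Averaging over it gives

$$\mathrm{KL}(\mathsf P_0\|\mathsf P)\le24\,nT^2\eta^4/N.$$

With (5), this yields $T\ge c\,\eta^{-2}\sqrt{N/n}$. The three bounds together prove the theorem. ■

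**Proof of Theorem 3.** Write $G$ additively, and normalize norms and convolutions by the uniform measure. In this proof, $L=\log(2nNT)$ and $B=nT$. By translating each task at random, we may assume that the shifts are independent and uniform. Let $\sum_\chi\lambda_\chi\chi$ be the expansion of the kernel in characters, and put

$$\psi=\sum_\chi\frac{B\lambda_\chi}{1+B\lambda_\chi}\,\chi,\qquad D=\psi(0)\le B.$$

Then $\|\psi\|_\infty\le D$ and $\|\psi\|_2^2\le D$.

We first compare $D$ with $\gamma_B$. By convexity of the matrix inverse, after at most $B$ uniform queries to $f$, the expected posterior variance at a uniform point is at least $\sum_\chi\lambda_\chi/(1+B\lambda_\chi)=D/B$. Since $\frac12\log(1+v)\ge v/3$ on $[0,1]$, we get $D\le3\gamma_B$.

Let $\mathcal E$ be the event that $\|f\|_\infty\le C\sqrt L$, that $\|\psi*f-f\|_\infty\le C\sqrt{LD/B}$, and that

$$\|f-f(\cdot+h)\|_\infty\le C\sqrt L\,\|f-f(\cdot+h)\|_2\quad\text{for all }h.\tag{6}$$

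For a large constant $C$, it fails with probability at most $(2NB)^{-4}$. The first two bounds follow from Gaussian tails, since $\psi*f-f$ has variance $\sum_\chi\lambda_\chi/(1+B\lambda_\chi)^2\le D/B$.

To see (6), split $f$ into its orthogonal components over the pairs $\{\chi,\bar\chi\}$. Giving these components independent random signs changes neither the law of $f$ nor the right side of (6). The square of each component of $f-f(\cdot+h)$ is everywhere at most twice its mean square. Hoeffding's inequality and a union bound give (6).

The complement of $\mathcal E$ contributes $O(1/T)$ to the regret by the Cauchy–Schwarz inequality. We therefore condition the prior on $\mathcal E$ from now on.

*Alignment.* For $T$ rounds, query uniformly at random. Then draw $(\tilde f,\tilde s)$ from the posterior. Put $g^i(x)=f^i(x-\tilde s_i)$ and $e_i=\|g^i-\tilde f\|_2$. Since $\mathbb P(\mathcal E)\ge1/2$, the data carry at most $n\log N+2\gamma_B$ nats about $(f,s)$.

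Given the past and its query point, each observation is sub-Gaussian with variance proxy $O(L)$. By the sub-Gaussian transport inequality, its information is at least $c/L$ times the current posterior variance of the queried value. For task $i$, the expectation of this variance is at least $\mathbb Ee_i^2/2$. The chain rule gives

$$\mathbb E\,\frac1n\sum_ie_i^2\le\frac{CL(n\log N+\gamma_B)}B.$$

All the $g^i$ are shifts of $f$. With $\bar g=\frac1n\sum_ig^i$, inequality (6) therefore gives

$$\mathbb E\,\frac1n\sum_i\|g^i-\bar g\|_\infty\le CL^{3/2}\sqrt{1/T+\gamma_B/B}.\tag{7}$$

*Pooling.* For $T$ more rounds, query the $g^i$ at uniform points, obtaining $(X_r,Y_r)$ for $r\le B$. Let

$$\hat g(x)=\frac1B\sum_rY_r\,\psi(x-X_r).$$

Its conditional mean is $\psi*\bar g$. As $\bar g$ is an average of shifts of $f$, we have $\|\psi*\bar g-\bar g\|_\infty\le\|\psi*f-f\|_\infty$. The summands are conditionally independent and satisfy Bernstein's moment condition with variance $O(LD)$ and scale $O(\sqrt L\,D)$. Hence

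$$\mathbb E\|\hat g-\bar g\|_\infty\le CL^{3/2}\sqrt{D/B}.\tag{8}$$

Recommend $\hat x^i=\arg\max\hat g-\tilde s_i$. Its regret is at most $2\|g^i-\hat g\|_\infty$, so (7) and (8) prove the theorem. ■
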